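# The Akaike-type information criterion of SEM for jump-diffusion processes under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Akaike-type information criterion of Kusano and Uchida for structural equation modeling (SEM) of jump-diffusion processes is asymptotically unbiased when the candidate model is correct. We determine for which candidates this remains true under misspecification. The candidates are path diagrams with free coefficients and variances. Latent variables and correlated errors are allowed, but no feedback loop may pass through an observed variable. We consider the true volatility matrices whose optimal parameter is unique, interior and nondegenerate. An integer $q^*$, read from the diagram, bounds the dimension $q$ of the model. If $q=q^*$, the criterion is asymptotically unbiased for all these matrices. If $q<q^*$, every non-random penalty is asymptotically biased for almost all of them. The first case occurs exactly when the model agrees, up to inequality constraints, with a directed acyclic graph on the observed variables. In a two-factor example the bias is arbitrarily large under arbitrarily small misspecification.

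## 1. Introduction

We study the bias of the Akaike-type information criterion of SEM for jump-diffusion processes when the candidate model is wrong. The true model is that of Kusano and Uchida [13]. The $p$-dimensional observable process $X=(X_1^\top,X_2^\top)^\top$ is given by
$$
X_{1,t}=\Lambda_{1,0}\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_{2,0}\eta_t+\varepsilon_t,\qquad \eta_t=B_0\eta_t+\Gamma_0\xi_t+\zeta_t, \tag{1.1}
$$
where $\mathbb I-B_0$ is invertible. The latent processes $(y_1,y_2,y_3,y_4)=(\xi,\delta,\varepsilon,\zeta)$ start from fixed points and solve
$$
dy_{i,t}=a_i(y_{i,t-})\,dt+S_{i,0}\,dW_{i,t}+\int c_i(y_{i,t-},z)\,p_i(dt,dz).
$$
The Wiener processes $W_i$ and the Poisson random measures $p_i$, with intensities $f_i(z)\,dz\,dt$, are independent. Let $\Sigma_0$ be the covariance matrix per unit time of the Brownian part of $X$, and assume that it is positive definite. Every positive definite matrix can occur, as one sees by taking identity matrices for $\Lambda_{1,0},\Lambda_{2,0}$ and zero matrices for $B_0,S_{2,0},S_{3,0}$. The data are $\mathbb X_n=(X_{ih_n})_{i=0}^n$, with $T=nh_n$ fixed.

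A candidate model is a family of matrices $\Sigma(\theta)$ indexed by a bounded open set $\Theta\subset\mathbb R^q$. The map $\Sigma(\cdot)$ is smooth on $\Theta$, and continuous and positive definite on $\bar\Theta$. We do not assume that $\Sigma_0$ belongs to the family.

Kusano and Uchida proposed a quasi-AIC of SEM for diffusions in [11]. They extended it to jump-diffusions in [13], using the quasi-likelihood of [12], and gave a Bayesian-type criterion in [14]. Theorem 2 of [13] justifies the penalty $q$ for a correct candidate. For wrong candidates, [13] shows that they are eventually discarded when a correct competitor exists. It does not say whether the criterion still estimates their risk.

For a wrong model, $q$ must in general be replaced by the trace term of Takeuchi [16]; see also Konishi and Kitagawa [10]. The high-frequency setting is special, because the retained increments are Gaussian in the limit and only the covariance structure can be wrong. A regression on any subset of jointly Gaussian variables is correctly specified; see, e.g., Breiman and Freedman [4]. Hence the model of a directed acyclic graph (DAG) on the observed variables keeps the penalty $q$ whatever $\Sigma_0$ is. The question is which other models do so.

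Several works compare path diagrams with DAGs in other respects. Drton and Richardson [6] showed that correlated errors can make the likelihood multimodal, and Drton et al. [5] determined the sample size needed for it to be bounded. Améndola et al. [1] described the Gaussian models with rational maximum likelihood estimator, which include DAG models, by a first-order differential equation. The closest statement in form is due to Evans [7]: a discrete hidden-variable model is a DAG model if and only if it imposes no inequality constraints. None of these works concerns the bias of an information criterion.

In this paper we answer the question for path diagrams with free parameters and no feedback loop through an observed variable. Suppose that Takeuchi's term is constant on some set of regular true matrices of positive measure, however small. We prove that the model is then a DAG model up to inequality constraints. As far as we know, this is also new for independent Gaussian samples. The proof reads the constancy as an elliptic equation for the maximized likelihood and uses it to continue all stationary points over the whole positive definite cone.

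Section 2 fixes the notation and the assumptions. Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5, with two computations deferred to the Appendix.

## 2. Notation and Assumptions

Let $\mathcal M_p^+$ be the cone of positive definite $p\times p$ matrices and $\bar p=p(p+1)/2$. We write $|\cdot|$ for the Frobenius norm or the cardinality, $e_v$ for the unit vectors, and $E_{uv}=e_ue_v^\top+e_ve_u^\top$. Throughout, $K=\Sigma^{-1}$ and
$$
\ell(\Sigma,S)=\log\det\Sigma+\operatorname{tr}(KS).
$$

A *path diagram* $G$ has observed vertices $V=\{1,\dots,p\}$, a finite set $U$ of latent vertices, and arrows $u\to v$ and $u\leftrightarrow v$. **We always assume that no directed cycle passes through an observed vertex.** The parameters are a matrix $B$, with $B_{vu}=0$ unless $u\to v$, and a symmetric matrix $\Phi$, with $\Phi_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. They describe the system $y=By+\epsilon$, where $\epsilon$ has volatility matrix $\Phi$. With $\Pi=B_{VU}(\mathbb I-B_{UU})^{-1}$, elimination of the latent variables gives
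$$
A=B_{VV}+\Pi B_{UV},\qquad \Omega=(\mathbb I,\Pi)\Phi(\mathbb I,\Pi)^\top,\qquad \Sigma=(\mathbb I-A)^{-1}\Omega(\mathbb I-A)^{-\top}. \tag{2.1}
$$

Let $\mathcal S(G)$ be the set of positive definite matrices $\Sigma$ of this form, where $\Phi$ is allowed to be indefinite. Let $\mathcal V(G)$ be its real Zariski closure and $q(G)=\dim\mathcal V(G)$. This variety is irreducible, and it is unchanged if $\Phi$ is required to be positive definite. Thus it records exactly the equality constraints of the model. A *DAG* is a diagram without latent vertices and without two-headed arrows.

For $v\in V$, let $\hat v$ consist of $v$ and the latent vertices that reach $v$ by a directed path through latent vertices only. We use the following terms.

- A vertex $u\in V$ is a *parent* of $v$ if a one-headed arrow goes from $u$ into $\hat v$.
- Distinct $u,v\in V$ are *linked* if $\hat u$ and $\hat v$ intersect or are joined by a two-headed arrow.
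- A *district* is a connected component of the graph of links. The district of $v$ is $C_v$, and $\mathrm{Pa}(C)$ consists of $C$ and the parents of its elements.
- A *sink* is an observed vertex that is not a parent. Deleting a sink $v$ gives the diagram $G-v$.

The power series of $A$ and $\Omega$ have nonnegative coefficients. Hence the first two relations mean $A_{vu}\not\equiv0$ and $\Omega_{uv}\not\equiv0$, respectively. Put $q^*(G)=0$ if $V$ is empty, and otherwise
$$
q^*(G)=\min_{v\ \text{a sink of}\ G}\bigl\{|\mathrm{Pa}(C_v)|+q^*(G-v)\bigr\}.
$$

We use two assumptions.

**[A]** For $i=1,\dots,4$, the function $a_i$ is Lipschitz and $\int(1+|z|)^kf_i(z)\,dz<\infty$ for all $k$. Moreover, $|c_i(x,z)-c_i(x',z)|\le g(z)|x-x'|$ and $|c_i(x,z)|\le g(z)(1+|x|)$ for a function $g$ of polynomial growth.

**[G]** There is a path diagram $G$ with $\Sigma(\Theta)\subset\mathcal V(G)$ and $q=q(G)$.

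**Remark 1.** Assumption [A] follows from the assumptions of [13]. Assumption [G] holds for a candidate of the form (1.1) if all variances are free, one loading per factor is fixed at 1, every other entry is zero or a separate free parameter, and the Jacobian has rank $q$ somewhere. Feedback among the factors is allowed. Arrows between observed variables arise when factors are measured without error. Equality constraints among parameters, further fixed nonzero values and feedback through observed variables are not covered in general.

## 3. Main results

Fix $D>0$ and $\rho\in[3/8,1/2)$, and let $\Delta_iX=X_{ih_n}-X_{(i-1)h_n}$. The quasi-log-likelihood of [13] is
$$
\mathbf H_n(\mathbb X_n,\theta)=-\frac12\sum_{i=1}^n\Bigl\{h_n^{-1}(\Delta_iX)^\top K(\theta)\Delta_iX+\log\det\Sigma(\theta)\Bigr\}\mathbf 1_{\{|\Delta_iX|\le Dh_n^\rho\}}.
$$
Let $\hat\theta_n$ maximize it over $\bar\Theta$, and let $\mathbb Z_n$ be an independent copy of the data. The criterion $\mathrm{QAIC}_n=-2\mathbf H_n(\mathbb X_n,\hat\theta_n)+2q$ is asymptotically unbiased precisely when
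$$
\mathbf b_n=\mathbf E\bigl[\mathbf H_n(\mathbb X_n,\hat\theta_n)-\mathbf H_n(\mathbb Z_n,\hat\theta_n)\bigr]
$$
tends to $q$.

Call $\Sigma_0$ *regular* if $\ell(\Sigma(\theta),\Sigma_0)$ has a unique minimizer $\bar\theta$ on $\bar\Theta$, this minimizer lies in $\Theta$, and the matrices
$$
J_{ab}=\partial_a\partial_b\,\ell(\Sigma(\theta),\Sigma_0),\qquad Q_{ab}=\operatorname{tr}(\partial_aK\,\Sigma_0\,\partial_bK\,\Sigma_0) \tag{3.1}
$$
are positive definite at $\bar\theta$. The regular matrices form an open set $\mathcal O\subset\mathcal M_p^+$. It contains every $\Sigma(\theta_0)$ at which the identifiability condition [B1] of [13] holds. On $\mathcal O$ put $b(\Sigma_0)=\operatorname{tr}(J^{-1}Q)$.

We first record Takeuchi's formula in the present setting.

**Theorem 1.** Assume [A] and let $\Sigma_0\in\mathcal O$. Then $\mathbf b_n\to b(\Sigma_0)$.

For a correct candidate $J=Q$, which gives the limit $q$ found in [13]. The next theorem is our main result.

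**Theorem 2.** Assume [G]. Then $q\le q^*(G)$, and the following statements hold.

(a) If $q=q^*(G)$, then $b(\Sigma_0)=q$ for every $\Sigma_0\in\mathcal O$.

(b) If $q<q^*(G)$, then $\{\Sigma_0\in\mathcal O:b(\Sigma_0)=c\}$ has Lebesgue measure zero for every $c\in\mathbb R$.

(c) The equality $q=q^*(G)$ holds if and only if $\mathcal V(G)=\mathcal V(G^\circ)$ for some DAG $G^\circ$ on $V$.

**Remark 2.** In case (b), let $\kappa_n$ be any non-random penalty. By Theorem 1, $\mathbf b_n-\kappa_n\to0$ can hold only for a null set of $\Sigma_0\in\mathcal O$. Thus no other way of counting parameters repairs the criterion.

In the usual form of (1.1), every observed variable is an indicator with its own error. For such diagrams the answer is more explicit.

**Proposition 1.** Suppose that no one-headed arrow of $G$ leaves an observed vertex, and let $N$ be the number of linked pairs.

(a) We have $q(G)=q^*(G)$ if and only if $q(G)=p+N$ and the graph of links has no induced path or cycle on four vertices. In particular, if all pairs are linked, equality holds only for the saturated model.

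(b) Let $q(G)<p+N$ and $\epsilon>0$. Then there are a candidate satisfying [G] and a matrix $\Sigma_0\in\mathcal O$ such that $\Sigma_0$ and $\Sigma(\bar\theta)$ both lie within $\epsilon$ of $\mathbb I$, while $b(\Sigma_0)>1/\epsilon$.

In (b) the candidate is a small open piece of the model, which depends on $\epsilon$. Section 4.3 gives an example with a fixed parameter space.

## 4. Examples

### 4.1. The models of Kusano and Uchida

Models 1, 2 and 3 of [13] have twelve indicators, and all pairs are linked. Hence $q^*=78$, whereas $q=26$, $27$ and $25$. All three fall under Theorem 2(b). Models 1 and 2 are correct and satisfy [B1] at the true matrix used in [13]. Their criteria become asymptotically biased under almost every small perturbation of that matrix.

### 4.2. Two factors with a common indicator

Let one factor load on indicators $1,2,5$ and another on $3,4,5$. If the factors are uncorrelated, the six nonzero covariances determine the six standardized loadings locally, so $q=11$. Deleting vertex 5 first gives $q^*\le5+3+3=11$. The criterion is therefore asymptotically unbiased for every regular $\Sigma_0$, however poor the fit. If the covariance of the factors is freed, then $q=12$ and $q^*=15$, and unbiasedness fails almost everywhere in $\mathcal O$.

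### 4.3. Two factors with two indicators each

Consider the candidate (1.1) with scalar $\xi$ and $\eta$, two indicators for each, first loadings equal to 1, and uncorrelated errors. As in [13], let the free loadings and $\Gamma$ be nonzero elements of $(-100,100)$, and let the variances lie in $(0.01,100)$. Here $q=9$, $q^*=10$ and $\mathcal V(G)=\{\det\Sigma^{12}=0\}$. For $0\le r_2<r_1<1/2$, take
$$
\Sigma_0^{11}=\Sigma_0^{22}=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\Sigma_0^{12}=\frac{3r_1}{2}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{r_2}{2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

The canonical correlations are $r_1$ and $r_2$. By Anderson [2], the unique best fit in $\mathcal V(G)$ is obtained by deleting the term with $r_2$. It corresponds to a unique point of $\Theta$, at which $\Gamma=3r_1/2$, the variance of $\zeta$ is $1-9r_1^2/4$, and all other parameters equal 1. Appendix 6.2 shows that $\Sigma_0$ is regular and
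$$
b(\Sigma_0)=9+\frac{2r_2^2(1-r_1^2)}{r_1^2-r_2^2}. \tag{4.1}
$$
This agrees with Lawley's [15] expansion for canonical correlations.

The Kullback–Leibler divergence of the best fit is $-\frac12\log(1-r_2^2)$. Fixing a small $r_2>0$ and letting $r_1\downarrow r_2$ keeps this divergence small and sends the bias to infinity.

## 5. Proofs

Put
$$
M_n=\frac1T\sum_{i=1}^n\Delta_iX(\Delta_iX)^\top\mathbf 1_{\{|\Delta_iX|\le Dh_n^\rho\}},\qquad \nu_n=\frac1n\sum_{i=1}^n\mathbf 1_{\{|\Delta_iX|\le Dh_n^\rho\}}.
$$
Let $Z_S$ be the centered Gaussian symmetric matrix with $\mathbf E[\operatorname{tr}(P_1Z_S)\operatorname{tr}(P_2Z_S)]=2\operatorname{tr}(P_1SP_2S)$ for symmetric $P_1,P_2$. Write $j(P)=(\operatorname{tr}(\partial_aK\,P))_{a=1}^q$.

**Lemma 1.** Under [A], $\sqrt n(M_n-\Sigma_0)\to Z_{\Sigma_0}$ in distribution. This sequence and $n(1-\nu_n)$ are bounded in every $L^k$.

*Proof.* See Appendix 6.1. ∎

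**Proof of Theorem 1.** We have $\mathbf H_n=-\frac n2\{\operatorname{tr}(K(\theta)M_n)+\nu_n\log\det\Sigma(\theta)\}$. By independence of $\mathbb Z_n$,
$$
\mathbf b_n=-\frac n2\mathbf E\Bigl[\operatorname{tr}\bigl\{(K(\hat\theta_n)-K(\bar\theta))(M_n-\mathbf EM_n)\bigr\}+(\nu_n-\mathbf E\nu_n)\log\frac{\det\Sigma(\hat\theta_n)}{\det\Sigma(\bar\theta)}\Bigr].
$$
Regularity and the implicit function theorem show that $\hat\theta_n$ is a smooth function of $(M_n,\nu_n)$ near $(\Sigma_0,1)$. Since $\Theta$ is bounded, we have everywhere
$$
\hat\theta_n-\bar\theta=-J^{-1}j(M_n-\Sigma_0)+O\bigl(|M_n-\Sigma_0|^2+|1-\nu_n|\bigr).
$$
The functions $K(\theta)$ and $\log\det\Sigma(\theta)$ are bounded, and smooth near $\bar\theta$. Lemma 1 therefore gives
$$
\mathbf b_n\to\tfrac12\mathbf E\bigl[j(Z_{\Sigma_0})^\top J^{-1}j(Z_{\Sigma_0})\bigr]=\operatorname{tr}(J^{-1}Q).\qquad∎
$$

The rest of the argument is deterministic, and from now on $q=q(G)$. We use the following facts on semialgebraic sets [3, Chapters 2 and 9].

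- The frontier $\bar Y\setminus Y$ has smaller dimension than $Y$.
- A continuous semialgebraic map is trivial over each piece of a finite semialgebraic partition.
- Semialgebraic sets and functions are analytic outside subsets of smaller dimension.
- Every point of $\bar Y$ is the end of a semialgebraic arc in $Y$ (curve selection).

Let $\mathcal N$ be the set of nonsingular positive definite points of $\mathcal V(G)$. It is a $q$-dimensional manifold, possibly disconnected. Generic parameters give nonsingular points, so $\mathcal S(G)\subset\bar{\mathcal N}$. Define
$$
\mathcal E=\mathcal E(G)=\{(\Sigma,S)\in\mathcal N\times\mathcal M_p^+:\ \Sigma\text{ is a stationary point of }\ell(\cdot,S)\text{ on }\mathcal N\}.
$$
Closures are always taken within the positive definite matrices.

In a chart of $\mathcal N$, stationarity reads $j(S-\Sigma)=0$. It says that $S-\Sigma$ is normal to the manifold $\{K:\Sigma\in\mathcal N\}$. Thus $\mathcal E$ is a semialgebraic manifold of dimension $\bar p$, and its fiber over $\Sigma$ is convex and contains $S=\Sigma$. Since $\mathcal V(G)$ is a cone, $\operatorname{tr}(KS)=p$ on $\mathcal E$.

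Define $J$ and $Q$ on $\mathcal E$ by (3.1), with $S$ in place of $\Sigma_0$. Then $Q$ is positive definite and
$$
J_{ab}=\operatorname{tr}(\partial_aK\,\Sigma\,\partial_bK\,\Sigma)+\operatorname{tr}\bigl(\partial_a\partial_bK\,(S-\Sigma)\bigr). \tag{5.1}
$$
Where $J$ is invertible, $b=\operatorname{tr}(J^{-1}Q)$ does not depend on the chart.

The tangent space of $\mathcal E$ is given by $J\dot\theta+j(\dot S)=0$. Hence $(\Sigma,S)\mapsto S$ is a local diffeomorphism exactly where $J$ is invertible. We call its local inverses $S\mapsto\Sigma(S)$ *branches*. Along a branch, the function $\phi(S)=\ell(\Sigma(S),S)=p+\log\det\Sigma(S)$ satisfies
$$
\nabla\phi=K,\qquad \nabla^2\phi(\dot S,\dot S)=-j(\dot S)^\top J^{-1}j(\dot S),\qquad \mathcal L\phi=-b. \tag{5.2}
$$
Here $\mathcal Lf(S)=\frac12\mathbf E[\nabla^2f(S)(Z_S,Z_S)]$. This is an elliptic operator on $\mathcal M_p^+$ with polynomial coefficients.

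Number $V$ so that parents precede their children. Let $\gamma_v$ and $\tau_v$ be the coefficient vector and the residual variance in the regression, under $\Sigma$, of coordinate $v$ on the earlier ones. These are biregular coordinates, and
$$
\ell(\Sigma,S)=\sum_v\bigl\{\log\tau_v+\tau_v^{-1}(e_v-\gamma_v)^\top S(e_v-\gamma_v)\bigr\}. \tag{5.3}
$$
When a sink $v$ is singled out, we put it last and write $\Sigma=(\Sigma_-,\gamma,\tau)$. Here $\Sigma_-$ is the submatrix without $v$, and $(\gamma,\tau)=(\gamma_v,\tau_v)$.

For a district $C$, put $\hat C=\bigcup_{v\in C}\hat v$. Let $G_C$ be the diagram with vertices $\hat C\cup\mathrm{Pa}(C)$ and with those arrows of $G$ whose heads all lie in $\hat C$. Part (b) of the next lemma is the decomposition of Tian [17].

**Lemma 2.**

(a) The sets $\mathcal S(G)$ and $\mathcal N$ are invariant under multiplication of the observed variables by nonzero numbers. For a sink, they are invariant under $(\Sigma_-,\gamma,\tau)\mapsto(\Sigma_-,t\gamma,\tau')$, where $t\ne0$ and $\tau'>0$.

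(b) On $\mathcal V(G)\cap\mathcal M_p^+$, the vector $\gamma_v$ is supported in $\mathrm{Pa}(C_v)$. In the coordinates $x_C=(\gamma_v,\tau_v)_{v\in C}$, the variety is a product of varieties $\mathcal V_C$ over the districts. The variety $\mathcal V(G_C)$ is given by $x_C\in\mathcal V_C$ and $\gamma_u=0$ for $u\notin C$.

(c) We have $q(G)\le q^*(G)$. If equality holds, then $\mathcal V(G)$ is the variety of a DAG.

(d) For a DAG, $J$ is invertible and $b=q$ everywhere on $\mathcal E$.

*Proof.* (a) Rescaling observed variables preserves the zeros of $B$ and $\Phi$. For a sink $v$, changing $\Phi_{vv}$ adds an arbitrary multiple of $e_ve_v^\top$ to $\Sigma$. These maps are affine automorphisms of $\mathcal V(G)$, and they generate the stated ones.

(b) Write $\Omega^{-1}=P^\top\operatorname{Diag}(\tau)^{-1}P$ with $P$ unit lower triangular. Like $\Omega$, the matrix $P$ is block diagonal over the districts. By (2.1), $(e_v-\gamma_v)^\top$ is row $v$ of $P(\mathbb I-A)$. Hence $x_C$ has the stated support and depends only on the parameters attached to $\hat C$. The sets $\hat C$ are disjoint, so these parameters vary independently.

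(c) Delete sinks in an order that attains $q^*(G)$. Give each deleted vertex $v$ the parents $\mathrm{Pa}(C_v)\setminus\{v\}$, computed at the time of deletion. This defines a DAG $G^\circ$ with $q(G^\circ)=q^*(G)$, and (b) gives $\mathcal V(G)\subset\mathcal V(G^\circ)$. Both varieties are irreducible, so they coincide if their dimensions are equal.

(d) By (5.3), the only stationary point is the least squares solution, and it is nondegenerate. If $P_v$ is the set of parents of $v$, then
$$
\phi(S)=p+\sum_v\bigl(\log\det S_{P_v\cup\{v\}}-\log\det S_{P_v}\bigr).
$$
For a principal submatrix of size $k$, $\mathcal L\log\det$ equals $-k(k+1)/2$. Thus $b=\sum_v(|P_v|+1)=q$. ∎

The variety may be singular and may have several sheets, so we work with sets of stationary points. A *Lipschitz system* for $G$ is a map $\mathcal F$ from $\mathcal M_p^+$ to nonempty compact subsets of $\mathcal M_p^+$ with three properties:

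- $\mathcal F$ is locally Lipschitz in the Hausdorff distance;
- its graph $\{(\Sigma,S):\Sigma\in\mathcal F(S)\}$ is contained in $\bar{\mathcal E}$;
- its values cover $\mathcal S(G)$.

**Lemma 3.** If $b$ is constant on a subset of $\mathcal E$ with nonempty interior, then $G$ has a Lipschitz system.

*Proof. Step 1: a bound on all branches.* Choose rational frames of the tangent and normal spaces on a Zariski open subset of $\mathcal V(G)$. Then $b$ becomes a rational function on the irreducible variety $\mathcal V(G)\times\mathbb R^{\bar p-q}$. It is therefore constant wherever $J$ is invertible, on every component of $\mathcal E$. At $S=\Sigma$ we have $J=Q$, so the constant is $q$.

Fix $(\Sigma,S)\in\mathcal E$ and move along the segment from $(\Sigma,\Sigma)$ to it. As long as $J$ is positive definite, the eigenvalues of $J^{-1}Q$ are positive with sum $q$, so $J\ge Q/q$. Hence $J$ cannot degenerate, and $J\ge Q/q$ on all of $\mathcal E$. By (5.2) and Bessel's inequality, every branch satisfies
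$$
0\le-\nabla^2\phi(\dot S,\dot S)\le q\operatorname{tr}\bigl\{(S^{-1}\dot S)^2\bigr\}. \tag{5.4}
$$
The identity $\operatorname{tr}(KS)=p$ bounds $K=\nabla\phi$. Consequently $K$ and $\log\det K=p-\phi$ have bounded derivatives, uniformly over all branches, when $S$ stays in a compact set.

*Step 2: continuation across hypersurfaces.* There is a closed semialgebraic set $Y\subset\mathcal M_p^+$ of positive codimension such that, over each component of its complement, $\bar{\mathcal E}$ equals $\mathcal E$ and is a finite covering, possibly empty. Outside a closed semialgebraic set $Y'$ of codimension at least two, $Y$ is an analytic hypersurface.

By Step 1, a branch on one side of this hypersurface has continuous positive definite boundary values. These values exhaust the fibers of $\bar{\mathcal E}$ over $Y\setminus Y'$, which are therefore finite. As $\bar{\mathcal E}$ is semialgebraic, we may enlarge $Y'$ so that all boundary values are analytic.

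Fix a point of $Y\setminus Y'$ and a branch on one side. Its function $\phi$ has analytic Cauchy data on $Y$. The Cauchy–Kovalevskaya theorem gives an analytic solution $\tilde\phi$ of $\mathcal L\tilde\phi=-q$ near the point, with the same data. Let $\psi=\phi-\tilde\phi$ on the given side and $\psi=0$ on the other. By (5.4), $\psi$ has a Lipschitz gradient, so $\mathcal L\psi=0$ in the sense of distributions. Solutions of elliptic equations with analytic coefficients are analytic, and hence $\psi=0$. See [9, Sections 8.6 and 9.4] for these two theorems.

Thus $(\nabla\tilde\phi)^{-1}$ continues the branch analytically. The continuation satisfies the polynomial equations of $\mathcal V(G)$ and of stationarity, and it lies in $\mathcal N$ on a dense set. It therefore coincides with a branch on the other side.

*Step 3: the system.* Put $\mathcal F(S)=\{\Sigma:(\Sigma,S)\in\bar{\mathcal E}\}$. For a dense set of pairs $(S,\tilde S)$, the segment between them avoids $Y'$ and meets $Y$ finitely often. By Step 2, every branch continues along such a segment.

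Apply Step 1 and pass to limits. For all $S,\tilde S$ and $\Sigma\in\mathcal F(S)$, we obtain $\tilde\Sigma\in\mathcal F(\tilde S)$ with
$$
|\tilde K-K|+|\log\det\tilde K-\log\det K|\le c\,|\tilde S-S|.
$$
The constant depends only on a compact convex set containing $S$ and $\tilde S$. Taking a fixed $\tilde S\notin Y$, for which $\mathcal F(\tilde S)$ is finite, shows that the values of $\mathcal F$ locally stay in a compact set. Hence $\mathcal F$ is locally Lipschitz with nonempty compact values. Its values cover $\bar{\mathcal N}\supset\mathcal S(G)$. ∎

**Lemma 4.** Let $\mathcal F$ be a Lipschitz system. There is a union $\mathcal R$ of components of $\mathcal N$, with $\mathcal S(G)\subset\bar{\mathcal R}$, for which the following statements hold.

(a) The graph of $\mathcal F$ is the closure of $\mathcal E_{\mathcal R}=\{(\Sigma,S)\in\mathcal E:\Sigma\in\mathcal R\}$. In particular, $\Sigma\in\mathcal F(\Sigma)$ for $\Sigma\in\bar{\mathcal R}$. If $\Sigma\in\mathcal F(S)$, then $\Sigma\in\mathcal F((1-\lambda)S+\lambda\Sigma)$ for $0\le\lambda\le1$.

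(b) The second fundamental form of $\mathcal R$ is bounded on compact subsets of $\mathcal M_p^+$, in any smooth coordinates on $\mathcal M_p^+$.

(c) For $\Sigma\in\mathcal F(S)$ and $\tilde S\in\mathcal M_p^+$, there is $\tilde\Sigma\in\mathcal F(\tilde S)$ with
$$
\ell(\tilde\Sigma,\tilde S)\le\ell(\Sigma,\tilde S),\qquad \ell(\Sigma,S)\le\ell(\tilde\Sigma,S). \tag{5.5}
$$

*Proof.* (a) Let $(\Sigma,S)$ belong to the graph and to $\mathcal E$. For every $\dot S$ and small $t$, the graph contains a point over $S+t\dot S$ at distance $O(t)$. This point lies in $\mathcal E$, because $\mathcal E$ is open in $\bar{\mathcal E}$. So the projection to $S$ has surjective differential and $J$ is invertible. Moreover, the graph contains the whole branch near $(\Sigma,S)$.

The graph therefore meets $\mathcal E$ in an open and closed set. Since the fibers are convex, this set has the form $\mathcal E_{\mathcal R}$. On it $J$ is invertible, and $J=Q$ at $S=\Sigma$, so $J$ is positive definite.

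The projection of $\bar{\mathcal E}\setminus\mathcal E$ to $S$ lies in a proper algebraic set $Y$. Over the complement of $Y$ the graph equals $\mathcal E_{\mathcal R}$. Continuity of $\mathcal F$ now gives (a).

(b) In (5.1), $S-\Sigma$ may be any normal vector whose norm is less than the smallest eigenvalue of $\Sigma$. Positivity of $J$ for both signs of this vector bounds the normal part of $\partial_a\partial_bK$. This proves (b) in the coordinates $K$, and the property is invariant under diffeomorphisms of $\mathcal M_p^+$.

(c) By continuity we may assume $S,\tilde S\notin Y$. The segment $S_t=S+t(\tilde S-S)$ then meets $Y$ finitely often. Between these times, $\mathcal F(S_t)$ consists of finitely many bounded semialgebraic branches, which have one-sided limits. By Hausdorff continuity, every left limit is also a right limit. Hence there is a continuous path $\Sigma_t\in\mathcal F(S_t)$ starting at $\Sigma$.

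By (5.2), the function $t\mapsto\ell(\Sigma_t,S_t)$ has the continuous nonincreasing derivative $\operatorname{tr}(K_t(\tilde S-S))$. It lies below its tangents at $0$ and $1$. This gives (5.5), with $\tilde\Sigma$ the end of the path. ∎

A *limit tangent space* of $\mathcal R$ at $\Sigma$ is a limit of tangent spaces at points of $\mathcal R$ tending to $\Sigma$. By Lemma 4(a), $\Sigma\in\mathcal F(S)$ if and only if the differential of $\ell(\cdot,S)$ at $\Sigma$ vanishes on such a space. The same description holds for $\bar{\mathcal E}$, with $\mathcal N$ in place of $\mathcal R$. For a sink $v$, put
$$
d_v=q(G)-q(G-v)-1\le p-1.
$$

**Lemma 5.** Let $G$ have a Lipschitz system $\mathcal F$, let $p\ge2$, and let $v$ be a sink.

(a) Every limit tangent space of $\mathcal R$ at a point $(\Sigma_-,0,\tau)$ has the form $\mathcal T_-\times\mathcal W\times\mathbb R$. Here $\mathcal T_-$ is a limit tangent space of the nonsingular part of $\mathcal V(G-v)$ at $\Sigma_-$, and $\dim\mathcal W=d_v$.

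(b) The diagram $G-v$ has a Lipschitz system, and $\mathcal F(\mathbb I)=\{\mathbb I\}$.

(c) For every district $C$, the diagram $G_C$ has a Lipschitz system.

*Proof.* (a) The projection $\mathcal V(G)\to\mathcal V(G-v)$ is dominant. So for a dense set of points $(\Sigma_-,\gamma,\tau)\in\mathcal R$, the point $\Sigma_-$ is nonsingular and the tangent space $\mathcal T$ projects onto the tangent space $\mathcal T_-$ at $\Sigma_-$. At such a point $\mathcal W=\{\dot\gamma:(0,\dot\gamma,0)\in\mathcal T\}$ has dimension $d_v$.

By Lemma 2(a), the segment $(\Sigma_-,t\gamma,\tau)$, $0<t\le1$, lies in $\mathcal R$. The tangent spaces along it are obtained from $\mathcal T$ by multiplying $\dot\gamma$ by $t$. As $t\to0$ they tend to $\mathcal T_-\times\mathcal W\times\mathbb R$. The segment has length $|\gamma|$, so Lemma 4(b) shows that $\mathcal T$ is within $O(|\gamma|)$ of this product. The claim follows by taking limits.

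(b) Let $\Sigma\in\mathcal F(S_-\oplus1)$. We have
$$
\ell(\Sigma,S_-\oplus1)=\ell(\Sigma_-,S_-)+\log\tau+\tau^{-1}(1+\gamma^\top S_-\gamma).
$$
By Lemma 2(a), every limit tangent space at $\Sigma$ contains $(0,\gamma,0)$ and $(0,0,1)$. Stationarity in these directions gives $\gamma=0$ and $\tau=1$. Part (a) then gives $(\Sigma_-,S_-)\in\bar{\mathcal E}(G-v)$.

Define $\mathcal F_-$ by $\mathcal F(S_-\oplus1)=\mathcal F_-(S_-)\oplus1$. Since $\mathcal S(G-v)\oplus1\subset\mathcal S(G)$, Lemma 4(a) shows that its values cover $\mathcal S(G-v)$. Thus $\mathcal F_-$ is a Lipschitz system. Repeating the deletion down to $p=1$, where $\mathcal F(S)=\{S\}$, gives $\mathcal F(\mathbb I)=\{\mathbb I\}$.

(c) Let $S$ be a positive definite matrix indexed by $\mathrm{Pa}(C)$. For each $\Sigma\in\mathcal F(S\oplus\mathbb I)$, keep $x_C$ and put $\gamma_u=0$, $\tau_u=S_{uu}$ for $u\in\mathrm{Pa}(C)\setminus C$. Let $\mathcal F_C(S)$ be the resulting set. The map $\mathcal F_C$ is locally Lipschitz.

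A point of a product is nonsingular exactly when its factors are. By Lemma 2(b) and (5.3), the same operation, combined with restriction of the second matrix to $\mathrm{Pa}(C)$, maps $\mathcal E(G)$ into $\mathcal E(G_C)$. Hence the graph of $\mathcal F_C$ lies in $\bar{\mathcal E}(G_C)$. Its values cover $\mathcal S(G_C)$ because $\mathcal S(G_C)\oplus\mathbb I\subset\mathcal S(G)$. ∎

The next lemma produces directions in which the likelihood is unbounded. The idea comes from the work of Drton et al. [5] on diagrams without latent vertices.

**Lemma 6.** Let $G=G_C$ and let $v$ be a sink. There is a smooth family of parameters, indexed by real numbers $t_u$ for the non-sinks $u\in V$, along which $\Sigma\in\mathcal S(G)$ and
$$
(Ke_v)_s=w_s\quad(s\text{ a sink}),\qquad (Ke_v)_u=w_u-t_um_u\quad(u\text{ not a sink}).
$$
Here $w$ and $m$ are fixed vectors, with $w_s\neq0$ for all sinks and $m_u\neq0$ for all non-sinks.

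*Proof.* Choose parameters for which $\Omega$ is positive definite and every entry of $A$ and $\Omega$ that is not identically zero is nonzero. The diagonal $\omega=(\Omega_{cc})_{c\in C}$ can be varied freely through the $\Phi_{cc}$. Put $w=\Omega^{-1}e_v$, which is supported in $C$.

For $c\in C$, take a shortest path of links from $c$ to $v$, and let the diagonal entries off the path tend to infinity. In the limit $w$ solves a tridiagonal system with nonzero off-diagonal entries, so $w_c\ne0$. Hence all $w_c$ are nonzero for generic $\omega$. At such a point the equation $\Omega w=e_v$ recovers $\omega$ smoothly from $(w_c)_{c\in C}$. This vector therefore ranges over an open set.

Every sink of $G_C$ lies in $C$, and every non-sink is a parent of an element of $C$. So we can choose $\omega$ such that, in addition, $m=A^\top w$ is nonzero at every non-sink. Now multiply the coefficients of all one-headed arrows leaving $u$ by $t_u$. This multiplies column $u$ of $A$ by $t_u$ and does not change $\Omega$. Since $Ke_v=(\mathbb I-A)^\top w$, the lemma follows. ∎

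**Lemma 7.** Let $G=G_C$ have a Lipschitz system, and let $p\ge2$. Suppose that $\mathcal V(G-s)$ is the variety of a DAG for every sink $s$. Then $d_v=p-1$ for some sink $v$.

*Proof.* First suppose that $v$ is the only sink. We have $Ke_v=\tau^{-1}(e_v-\gamma)$. By Lemma 6 there is a parameter at which $\gamma=0$ and the derivative of $\gamma$ is surjective. Generic nearby parameters give points of $\mathcal N\cap\bar{\mathcal R}=\mathcal R$. Hence the range of the differential of the parametrization lies in a limit tangent space of $\mathcal R$. Lemma 5(a) gives $\mathcal W=\mathbb R^{p-1}$, as required.

Now suppose that there are at least two sinks and that $d_v\le p-2$ for all of them. We derive a contradiction in three steps.

*Step 1: a common normal vector.* Fix a sink $v$ and another sink $s$, and let $\mathcal T$ be a limit tangent space of $\mathcal R$ at $\mathbb I$. At $\mathbb I$, the coordinates in Lemma 5(a) agree to first order with the matrix blocks. Applied to $s$, that lemma splits off the tangent space $\mathcal T_s$ of a DAG variety at $\mathbb I$. The space $\mathcal T_s$ is spanned by matrices $E_{ab}$ and does not depend on $\mathcal T$.

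If $E_{va}\notin\mathcal T_s$ for some $a\notin\{v,s\}$, then $E_{va}$ is orthogonal to every $\mathcal T$. Otherwise every $\mathcal T$ contains all these $p-2$ matrices. In that case apply Lemma 5(a) to $v$. Since $d_v\le p-2$, these matrices span the factor $\mathcal W$, and $E_{vs}$ is orthogonal to every $\mathcal T$.

In both cases there is $a(v)\ne v$ such that $E_{v,a(v)}$ is orthogonal to all limit tangent spaces at $\mathbb I$. Form the simple graph on $V$ with the edges $\{v,a(v)\}$, where $v$ runs over the sinks. Let $z_a$ be the square root of the degree of $a$, and put
$$
R=-\sum_{\text{edges }\{a,b\}}\frac{E_{ab}}{z_az_b}.
$$
On the non-isolated vertices, $\mathbb I+R$ is the normalized Laplacian of this graph. Hence $\mathbb I+R$ is positive semidefinite and $(\mathbb I+R)z=0$. Also $\operatorname{tr}R=0$, and $z_s\ne0$ for every sink $s$.

*Step 2: $\mathcal F(\mathbb I+tR)=\{\mathbb I\}$ for $0\le t<1$.* By Lemma 4(b), the orthogonal projection onto the tangent space is $\kappa$-Lipschitz in arc length near $\mathbb I$, for some $\kappa>0$. We claim that
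$$
|\operatorname{tr}(R\Sigma)|\le\kappa|R|\,|\Sigma-\mathbb I|^2\qquad\text{for }\Sigma\in\bar{\mathcal R}\text{ near }\mathbb I. \tag{5.6}
$$
Otherwise curve selection gives an arc in $\mathcal R$, issuing from $\mathbb I$, on which (5.6) fails. By Step 1, the tangential part of $R$ at arc length $\sigma$ has norm at most $\kappa|R|\sigma$. Integration gives $|\operatorname{tr}(R\Sigma)|\le\kappa|R|\sigma^2/2$. On a semialgebraic arc $|\Sigma-\mathbb I|/\sigma\to1$, which is a contradiction.

Let $t$ be small and $\Sigma\in\mathcal F(\mathbb I+tR)$. Since $\mathcal F(\mathbb I)=\{\mathbb I\}$, the matrix $\Sigma$ is close to $\mathbb I$. The second inequality in (5.5), with $\tilde S=\mathbb I$, and (5.6) give
$$
p\ge\ell(\Sigma,\mathbb I)+t\operatorname{tr}(RK)\ge p+\bigl(\tfrac14-ct\bigr)|\Sigma-\mathbb I|^2.
$$
Thus $\Sigma=\mathbb I$, and the assertion holds for small $t$.

We now continue along the ray, as in the theory of sets of positive reach [8]. Suppose that the assertion holds at some $t_0\in(0,1)$. Let $t$ be slightly larger, let $\Sigma\in\mathcal F(\mathbb I+tR)$, and put $\lambda=1-t_0/t$. By Lemma 4(a),
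$$
\Sigma\in\mathcal F\bigl(\mathbb I+t_0R+\lambda(\Sigma-\mathbb I)\bigr).
$$
The Lipschitz property gives $|\Sigma-\mathbb I|\le c\lambda|\Sigma-\mathbb I|$, so $\Sigma=\mathbb I$ when $t$ is close to $t_0$. The set of $t$ for which the assertion holds is also closed, by continuity of $\mathcal F$. It is therefore all of $[0,1)$.

*Step 3: the contradiction.* For $\Sigma\in\mathcal S(G)$, apply the first inequality in (5.5) with $S=\Sigma$ and $\tilde S=\mathbb I+tR$, and let $t\uparrow1$. This gives
$$
\ell(\Sigma,\mathbb I+R)\ge p\qquad\text{for all }\Sigma\in\mathcal S(G). \tag{5.7}
$$

Fix a sink $v$. The support of $z$ contains all sinks, so Lemma 6 provides $\Sigma\in\mathcal S(G)$ for which $Ke_v$ and $z$ have the same support. After rescaling the variables, $Ke_v$ is proportional to $z$. For $\mu>0$, the matrix $\Sigma_\mu=(K+\mu zz^\top)^{-1}$ then differs from $\Sigma$ by a multiple of $e_ve_v^\top$, so it belongs to $\mathcal S(G)$. Since $(\mathbb I+R)z=0$,
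$$
\ell(\Sigma_\mu,\mathbb I+R)=\ell(\Sigma,\mathbb I+R)-\log(1+\mu z^\top\Sigma z)\longrightarrow-\infty
$$
as $\mu\to\infty$. This contradicts (5.7). ∎

**Lemma 8.** If $G$ has a Lipschitz system, then $q(G)=q^*(G)$.

*Proof.* We use induction on $p$; the case $p=1$ is trivial. By Lemma 5, each $G_C$ has a Lipschitz system, and so does each diagram obtained from it by deleting a sink. The induction hypothesis and Lemma 2(c) allow us to apply Lemma 7. We obtain a sink $v_C$ of $G_C$ with
$$
q(G_C)-q(G_C-v_C)=|\mathrm{Pa}(C)|. \tag{5.8}
$$
This also holds trivially when $|\mathrm{Pa}(C)|=1$.

By (5.8) and irreducibility, row $v_C$ of $\Sigma$ is unconstrained on $\mathcal V(G_C)$. A vertex $u\in\mathrm{Pa}(C)\setminus C$ has no parents and no links in $G_C$. If it were not an ancestor of $v_C$, the entry $\Sigma_{uv_C}$ would vanish identically. Hence every such $u$ precedes $v_C$ in our numbering.

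Choose the district $C$ for which $v=v_C$ comes last. This vertex has no child in $C$. A child in another district $C'$ would force $v$ to precede $v_{C'}$. So $v$ is a sink of $G$, and Lemma 2(b) turns (5.8) into $q(G)-q(G-v)=|\mathrm{Pa}(C)|$.

By Lemma 5(b) and the induction hypothesis, $q(G-v)=q^*(G-v)$. Thus $q(G)\ge q^*(G)$, and Lemma 2(c) gives equality. ∎

**Proof of Theorem 2.** The inequality is Lemma 2(c). On $\mathcal O$, the map $\Sigma_0\mapsto\bar\theta$ is a submersion, and $\Sigma(\cdot)$ is an immersion at $\bar\theta$. The singular set of $\mathcal V(G)$ has dimension less than $q$. Hence, for almost every $\Sigma_0\in\mathcal O$, the pair $(\Sigma(\bar\theta),\Sigma_0)$ belongs to $\mathcal E$ and the two definitions of $b$ agree.

If $q=q^*(G)$, Lemma 2(c) and (d) give $b=q$ almost everywhere on $\mathcal O$. Continuity gives (a).

If $b=c$ on a set of positive measure, then the semialgebraic set $\{b=c\}\subset\mathcal E$ has dimension $\bar p$ and hence nonempty interior. Lemmas 3 and 8 give $q=q^*(G)$. This proves (b).

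One direction of (c) is Lemma 2(c). The other follows from Lemmas 2(d), 3 and 8. ∎

**Proof of Proposition 1.** (a) Here $\Sigma=\Omega$, so $q(G)\le p+N$. Every observed vertex is a sink, and at each deletion $|C_v|$ is at least one plus the current degree of $v$. Thus $q^*(G)\ge p+N$. Equality holds exactly when the vertices can be deleted so that each is linked to all others in its current district.

This is impossible if there is an induced path or cycle on four vertices, as one sees by considering the first of the four to be deleted. Conversely, suppose that there is no such subgraph. Then every district contains a vertex linked to all the others, an observation due to Wolk [18]. Indeed, let $v$ have maximal degree in the district, and suppose that $v,u,a$ is an induced path. Every other neighbor of $v$ must be a neighbor of $u$, so $u$ has larger degree, a contradiction. The condition is preserved by deletion, and (a) follows.

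(b) By Lemma 2(a), if $\mathcal V(G)$ were a linear space, it would be a coordinate subspace, of dimension $p+N$. So it is not linear. Hence some generic parameter with $\Phi$ positive definite gives a point $\Sigma^\dagger\in\mathcal N$ with nonzero second fundamental form.

For $t>0$, the map $\Sigma\mapsto\mathbb I+t\Sigma$ is an automorphism of $\mathcal V(G)$. The second fundamental form at $\Sigma_t=\mathbb I+t\Sigma^\dagger$ therefore has exact order $1/t$ as $t\to0$. The same is true in the coordinates $K$. By (5.1), the fiber of $\mathcal E$ over $\Sigma_t$ contains a matrix at distance $O(t)$ from $\Sigma_t$ at which $J$ is not positive definite.

Move from $\Sigma_t$ towards this matrix. As the first degeneration of $J$ is approached, $Q$ stays positive definite and $b\to\infty$. Take $t$ small, take $\Sigma_0$ just before the degeneration, and take a sufficiently small chart around $\Sigma_t$ as the candidate. ∎

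## 6. Appendix

### 6.1. Proof of Lemma 1

The convergence in distribution is essentially Theorem 1 of [12]. We give a direct argument that also yields the moments.

Write $h=h_n$. The continuous part of $X$ is $X^c_t=\int_0^t\alpha_s\,ds+\beta_t$, where $\beta$ is a Brownian motion with covariance $\Sigma_0$. The number $N_T$ of jumps is bounded by a Poisson variable. Under [A], the standard moment estimates for Lipschitz equations give $\sup_{t\le T}\mathbf E|\alpha_t|^k<\infty$ and $\mathbf E|\alpha_t-\alpha_s|^k\le c_k|t-s|$ for $k\ge2$.

Since $\rho<1/2$, the event $\{\max_i|\Delta_iX^c|>Dh^\rho\}$ has probability $O(n^{-k})$ for every $k$. By the Cauchy–Schwarz inequality it is negligible in all the estimates below. Outside this event every interval without a jump is retained. Hence $n(1-\nu_n)\le N_T$ and
$$
\Bigl|TM_n-\sum_i\Delta_iX^c(\Delta_iX^c)^\top\Bigr|\le2N_TD^2h^{2\rho}.
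$$
The right side is $o(n^{-1/2})$ in every $L^k$.

It remains to remove the drift. The squared drift increments sum to $O(h)$ in $L^k$. So does $h\sum_i\alpha_{(i-1)h}(\Delta_i\beta)^\top$, by Burkholder's inequality. Hölder's inequality bounds the rest of the cross term by $c\,n\,h^{1+1/(2k)}h^{1/2}=o(n^{-1/2})$ in $L^k$.

Thus $M_n$ differs from $T^{-1}\sum_i\Delta_i\beta(\Delta_i\beta)^\top$ by $o(n^{-1/2})$ in every $L^k$. The latter is the sample covariance matrix of $n$ independent $N_p(0,\Sigma_0)$ vectors, and the lemma follows. ∎

### 6.2. Proof of (4.1)

Separate linear transformations of $X_1$ and $X_2$ preserve the variety and $b$. Pass to the canonical variables, ordered as $(x_1,y_1,x_2,y_2)$. Then $\Sigma_0=S_1\oplus S_2$ and $\Sigma(\bar\theta)=S_1\oplus\mathbb I$, where $S_i=\begin{pmatrix}1&r_i\\r_i&1\end{pmatrix}$.

In terms of $K$, the constraint is $K_{x_2y_2}=K_{x_1y_2}K_{y_1x_2}/K_{x_1y_1}$, and $K_{x_1y_1}=-r_1/(1-r_1^2)$ at the fit. Use the other nine entries of $K$ as a chart. Then $J$ and $Q$ are block diagonal. The three entries belonging to $(x_1,y_1)$ contribute 3 to $b$, and the entries $K_{x_2x_2},K_{y_2y_2}$ contribute 2.

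For the remaining $2\times2$ block $P$, with rows $(x_1,y_1)$ and columns $(x_2,y_2)$, formulas (3.1) and (5.1) give the quadratic forms
$$
J=2\operatorname{tr}(P^\top S_1P)-4\mu P_{12}P_{21},\qquad Q=2\operatorname{tr}(P^\top S_1PS_2),\qquad \mu=\frac{r_2(1-r_1^2)}{r_1}.
$$
Both split over the two planes $P_{22}=\pm P_{11}$, $P_{12}=\pm P_{21}$. In the coordinates $(P_{11},P_{21})$, up to a common factor,
$$
J_\pm=\begin{pmatrix}1&r_1\\r_1&1\mp\mu\end{pmatrix},\qquad Q_\pm=\begin{pmatrix}1\pm r_1r_2&r_1\pm r_2\\r_1\pm r_2&1\pm r_1r_2\end{pmatrix}.
$$
We have $\det J_\pm=(1-r_1^2)(1\mp r_2/r_1)>0$, so $\Sigma_0$ is regular. Finally,
$$
\operatorname{tr}(J_\pm^{-1}Q_\pm)=1+\frac{1-r_2^2}{1\mp r_2/r_1},
$$
and adding the four contributions gives (4.1). ∎
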